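# A tight bound on the curve of least-squares linear separators for planar point sets of given spread

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linearly inseparable; Least-squares classifiers; Spread; Arrangements; Lower bounds

**Abstract.** Given $n$ linearly inseparable red and blue points in the plane, take in each direction the line that minimizes the sum of squared distances to the misclassified points. Aronov et al. asked for the worst-case number $X$ of these lines that pass through an input point. This number governs the running time of their algorithm for finding the best line overall. We determine its order of magnitude in terms of $n$ and the spread. For generic sets of spread at most $\Delta$, where $1024\sqrt n\le\Delta\le n^2$, the maximum of $X$ is
$$\Theta\bigl(n^{3/4}\Delta^{1/2}+\Delta\log(2n^2/\Delta)\bigr).$$
Thus their algorithm takes near-linear expected time on generic sets of spread $O(\sqrt n)$, and quadratic spread is both necessary and sufficient for a quadratic worst case of $X$.

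## 1. Introduction

When no line separates two classes of data, a line can still be judged by the size of its mistakes. Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara, and Urrutia [1] studied four such measures. One of them, MinSum², adds up the squared distances from the misclassified points to the line. They minimize it in the plane in $O(n^2)$ time by inspecting the whole dual arrangement.

They also give a second algorithm, which inspects less. There is one best classifier for each slope, and these classifiers form a curve $\lambda$ in the dual plane. Following $\lambda$ with Har-Peled's walking technique [9] takes expected time $O((n+X)\alpha(n)\log n)$ [1, Theorem 13]. Here $X$ counts the intersections of $\lambda$ with the dual lines, and $\alpha$ is the inverse Ackermann function. They ask how fast $X$ can grow, and whether it can be quadratic. We know of no published bound beyond the trivial ones.

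For other measures more is known. Glazenburg et al. [8] use the analogous curve for the maximum distance. Munteanu et al. [11] prove conditional lower bounds for the number of misclassified points. For the sum of distances, the role of $\lambda$ is played by a level in the arrangement [1]. Edelsbrunner et al. [4] studied the middle level in terms of the *spread*, the ratio of the largest to the smallest distance between input points. Even *dense* sets, those of spread $O(\sqrt n)$, can have a middle level of complexity $ne^{\Omega(\sqrt{\log n})}$ [10]. Erickson [6] used the spread in a similar way to analyze Delaunay triangulations.

In this paper we determine how much the walk along $\lambda$ can save for each value of the spread. In contrast to the middle level, $\lambda$ has linear complexity on dense sets.

Let $R$ be the red points, $B$ the blue points, $P:=R\cup B$, and $n:=|P|$. Put $u(\theta):=(\cos\theta,\sin\theta)$ and $v(\theta):=(-\sin\theta,\cos\theta)$. A *classifier* is an oriented line $\langle x,u\rangle=\tau$. It *misclassifies* the red points with $\langle p,u\rangle>\tau$ and the blue points with $\langle p,u\rangle<\tau$. We assume that $R$ and $B$ are *inseparable*, meaning that every classifier misclassifies some point.

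Let $h(\theta)$ be the best MinSum² classifier with normal $u(\theta)$. An angle $\theta\in\mathbb R/2\pi\mathbb Z$ is an *event* if $h(\theta)$ contains a point of $P$, and $X$ is the number of events. In [1] the two orientations are counted separately. Swapping the colors exchanges them, so the worst case has the same order under either convention.

We write $C(S)$ for the centroid of $S$. We call $P$ *generic* if, for every nonempty $S\subset P$, the point $C(S)$ is neither a point of $P\setminus S$ nor on a line through two points of $P\setminus S$. An arbitrarily small perturbation achieves this. Some such assumption is needed, since otherwise $h(\theta)$ may rotate about an input point and $X$ is infinite.

Let $X(n,\Delta)$ be the maximum of $X$ over generic inseparable sets of $n$ points with spread at most $\Delta$. For large $n$ we prove that
$$X(n,\Delta)=\Theta\bigl(n^{3/4}\Delta^{1/2}+\Delta\log(2n^2/\Delta)\bigr)\qquad\text{for }1024\sqrt n\le\Delta\le n^2. \tag{1}$$
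All implied constants are absolute. The lower bound is unconditional. It applies to $X$, and hence to algorithms that trace $\lambda$, but not to arbitrary algorithms for MinSum².

*Outline of the paper.* Section 2 collects the facts about a single direction. Section 3 describes the motion of $h(\theta)$ and shows that its center of rotation cannot travel far. Sections 4 and 5 derive the upper bound from this. Sections 6 and 7 give two constructions, one for each term of (1). Table 1 lists the resulting regimes.

**Table 1.** The worst-case number of events for generic sets.

| Bound $\Delta$ on the spread | $X(n,\Delta)$ |
|---|---|
| $1024\sqrt n\le\Delta=O(\sqrt n)$ | $\Theta(n)$ |
| $1024\sqrt n\le\Delta\le n^{3/2}/\log^2 n$ | $\Theta(n^{3/4}\Delta^{1/2})$ |
| $n^{3/2}/\log^2 n\le\Delta\le n^2$ | $\Theta(\Delta\log(2n^2/\Delta))$ |
| $\Delta\ge n^2$ | $\Theta(n^2)$ |

## 2. One direction

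Write $x_+:=\max\{x,0\}$. For $u\in\mathbb R^2$ and $\tau\in\mathbb R$, put
$$S_R(u,\tau):=\sum_{p\in R}(\langle p,u\rangle-\tau)_+,\qquad S_B(u,\tau):=\sum_{p\in B}(\tau-\langle p,u\rangle)_+ .$$
We call $F:=S_R-S_B$ the *imbalance*. It is the sum of $\langle p,u\rangle-\tau$ over the misclassified points. For a unit vector $u$, the derivative of the MinSum² error with respect to $\tau$ is $-2F$.

Fix $u\ne0$. Some point is always misclassified, so $F$ decreases strictly in $\tau$, from $+\infty$ to $-\infty$. Its unique zero $\tau(u)$ is continuous in $u$ and gives the best classifier with normal $u$. At this zero, $S_R$ and $S_B$ have a common positive value, which we denote by $W(u)$. This gives the following facts, which are essentially in [1, Section 2.3].

**Observation 1.** *The line $h(\theta)$ misclassifies points of both colors and contains the centroid of the misclassified points. The side of $h(\theta)$ on which a point $q$ lies is determined by the sign of the imbalance of the parallel classifier through $q$.*

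Let $\Xi(\theta)$ be the set misclassified by $h(\theta)$, and put $N(\theta):=|\Xi(\theta)|$ and $\beta(\theta):=|\Xi(\theta)\cap B|$.

## 3. From one direction to all directions

In Sections 3–5 the set $P$ is generic, its points are at distance at least $1$ from each other, and its diameter is at most $\Delta$. A packing argument gives $n=O(\Delta^2)$. We put the origin at a point of $P$ and assume $X>0$.

### 3.1. Events

At an event $\theta_0$, the line contains $c:=C(\Xi(\theta_0))$. By genericity it contains exactly one point $p\in P$, and $p\neq c$. In particular, there are finitely many events. Between consecutive events $\Xi(\theta)$ is constant, and $h(\theta)$ rotates about its centroid, which we call the *pivot*.

On each side of $\theta_0$ the pivot is either $c$ or $c':=C(\Xi(\theta_0)\cup\{p\})$. The vector $p-c'$ is a positive multiple of $p-c$. Near $\theta_0$, the signed distance of $p$ from $h(\theta)$ therefore has the sign of $\langle p-c,u(\theta)\rangle$, which changes at $\theta_0$. Thus we have

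**Observation 2.** *At each event exactly one point changes sides. If $N=j$ at the event, then $N$ takes the values $j$ and $j+1$ on the two adjacent arcs. The old and the new pivot both lie on the line of the event.*

We will also need to know that few events have small $N$.

**Lemma 3.** *For $j\ge1$, there are $O(nj)$ events with $N\le j$. In particular, $X=O(n^2)$.*

**Proof.** Fix a nonempty set $M\subseteq P$. Consider the angles $\theta$ for which the classifier through $C(M)$ with normal $u(\theta)$ avoids $P$ and misclassifies exactly $M$. They form an intersection of open semicircles, which is connected. For each of these angles the classifier has imbalance zero, so it is $h(\theta)$. Hence different arcs between consecutive events have different misclassified sets.

For each orientation, these sets correspond to different cells of the dual arrangement. In an arrangement of $n$ halfplanes in general position, $O(nj)$ cells lie outside at most $j$ of the halfplanes (Clarkson and Shor [2]; see also [7]). So there are $O(nj)$ arcs with $N\le j$, and every event with $N\le j$ is an endpoint of one of them. □

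### 3.2. The travel of the pivot

At an event, we let the pivot *slide* along the line from its old position to its new one. The next theorem bounds the total length of the slides, however many there are.

**Theorem 4.** *For every integer $m\ge1$, the slides at events with $m\le\beta<2m$ have total length at most $10\pi\Delta$. The same holds with the colors exchanged.*

**Proof.** We may assume $m\le|B|$. We will express the pivot as the difference of the gradients of two convex functions.

As $\tau$ grows, $S_R$ does not increase and $S_B$ does not decrease. Hence
$$W(u)=\min_\tau\max\{S_R(u,\tau),S_B(u,\tau)\},$$
and this formula also gives $W(0)=0$. Both $S_R$ and $S_B$ are jointly convex and positively homogeneous in $(u,\tau)$, so $W$ is convex and positively homogeneous. The same is then true of
$$\Psi(u):=\max_{S\subseteq B,\ |S|\ge m}\left[\Bigl(\frac1m-\frac1{|S|}\Bigr)W(u)-\langle C(S),u\rangle\right].$$

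For every nonempty $S\subseteq B$ we have $W(u)\ge|S|\,(\tau(u)-\langle C(S),u\rangle)$, with equality when $S$ is the set of misclassified blue points. It follows that
$$\Psi(u)=W(u)/m-\tau(u)\qquad\text{whenever }\beta\ge m .$$

Consider an arc adjacent to one of the events in the statement. On it $m\le\beta\le2m$. If $c$ is its pivot, then $\tau(u)=\langle c,u\rangle$ on the corresponding cone of vectors $u$. So $W/m$ and $\Psi$ are linear on this cone, with gradients
$$z:=\frac1m\sum_{p\in\Xi\cap B}(c-p)\qquad\text{and}\qquad z-c .$$
Here $|z|\le2\Delta$ and $|z-c|\le3\Delta$.

A convex, positively homogeneous function on $\mathbb R^2$ is the support function of a compact convex set $K$. When its gradient jumps at a direction $u$, the two gradients lie on the face of $K$ with outer normal $u$. Jumps with both ends in a disk $D$ therefore have total length at most the perimeter of $K\cap D$, where a segment is counted twice. This is at most the perimeter of $D$.

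So at the events under consideration, the jumps of $z$ total at most $4\pi\Delta$, and those of $z-c$ total at most $6\pi\Delta$. Since $c=z-(z-c)$, the claim follows. □

### 3.3. Excursions

We now introduce a time parameter $\sigma$. Between events the line turns at angular speed $1/\Delta$. At an event it stands still while the pivot $c$ slides at unit speed. This motion is continuous and periodic, and its period is at least $2\pi\Delta$.

Since $\beta\geq1$, summing Theorem 4 over $m=1,2,4,\dots$ gives
$$\int_{\text{one period}}\beta^{1/5}\,d\sigma=O(n^{1/5}\Delta). \tag{2}$$
If $N>k\ge1$, then more than $k/2$ points of one color are misclassified. So Theorem 4 also gives
$$\text{total length of the slides at events with }N>k\ =\ O\bigl(\Delta\log(2+n/k)\bigr). \tag{3}$$

For $p\in P$ put $y_p:=\langle p-c,u(\theta)\rangle$ and $t_p:=\langle p-c,v(\theta)\rangle$, so that $y_p$ is the signed distance of $p$ from the line. During a rotation, $dy_p=t_p\,d\theta$ and $dt_p=-y_p\,d\theta$, with $|y_p|\le\Delta$. During a slide, $y_p$ is constant and $t_p$ changes at unit speed. At all times, therefore,
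$$dy_p=t_p\,d\theta,\qquad |dt_p|\le d\sigma . \tag{4}$$

An *excursion* of $p$ is an open arc between two consecutive events of $p$ on which $p$ is misclassified. By Observation 2, there are exactly $X/2$ excursions. The *depth* of an excursion is the maximum of $|y_p|$ on it.

At an angle where the depth is attained, the two one-sided derivatives of $y_p$ have product at most zero. So $t_p=0$ at some moment when the line has this angle, possibly during a slide. Fix such a moment and call it the *apex* of the excursion. At the apex, $|p-c|$ equals the depth.

We call an excursion *deep* if its depth is at least $1/4$, and *shallow* otherwise.

## 4. Upper bound: deep excursions

We first show that a narrow strip cannot hold many points in many different directions. This is a discrete form of the $L^{3/2}\to L^3$ estimate for the planar Radon transform [3,12], and the counting of triples is borrowed from that setting.

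**Lemma 5.** *Let $H\ge1/4$, and let $g(\theta)$ be the number of points of $P$ within distance $3H$ of $h(\theta)$. Then $\int_0^{2\pi}g^3\,d\theta=O(H^2n^2)$.*

**Proof.** Put $w:=6H\geq 1$. Any three points counted by $g(\theta)$, not necessarily distinct, can be named $p,s,q$ so that $\langle p,v\rangle\le\langle s,v\rangle\le\langle q,v\rangle$. Then $s$ is within distance $w$ of the segment $pq$, and $|\langle p-q,u(\theta)\rangle|\le w$.

Fix $p$ and $q$. By packing, the first condition leaves $O(w(|p-q|+w))$ choices for $s$. The second holds on a set of angles of measure $O(w/(|p-q|+w))$. Each of the $n^2$ pairs thus contributes $O(w^2)$ to the integral. □

Fix $H=2^i/4$ with $i\ge0$. We count the excursions of blue points whose depth lies in $[H,2H)$. Red points are treated symmetrically. No depth exceeds $\Delta$, so we may assume $H\le\Delta$.

Cut time into consecutive closed intervals $J_1,J_2,\dots$ so that the duration $\sigma_j$ of $J_j$ and the angle $\varphi_j$ turned during $J_j$ satisfy
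$$\sigma_j\varphi_j=H/2 .$$
This is possible because the product grows continuously and exceeds $H/2$ within one period. We stop as soon as a full period is covered, so the intervals span at most two periods. Let $f_j$ be the number of the excursions being counted whose apex lies in $J_j$.

Suppose that such an excursion belongs to $p$. By (4), $|t_p|\le\sigma_j$ throughout $J_j$. So on $J_j$ the value of $y_p$ stays within $\sigma_j\varphi_j=H/2$ of its value at the apex. Hence, throughout $J_j$, the point $p$ is misclassified and within distance $3H$ of the line. In particular, the $f_j$ excursions belong to different points, and
$$f_j\le\min\{\beta,g\}\qquad\text{throughout }J_j .$$

The bound $f_j\le\beta$ and (2) give
$$\sum_j\sigma_jf_j^{1/5}=O(n^{1/5}\Delta).$$
The bound $f_j\le g\le n$, Hölder's inequality, and Lemma 5 give
$$\sum_j\varphi_jf_j^{9/5}\le2\int_0^{2\pi}g^{9/5}\,d\theta=O\bigl(\min\{(Hn)^{6/5},\,n^{9/5}\}\bigr).$$
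By the Cauchy–Schwarz inequality,
$$\sum_jf_j=\sqrt{\frac2H}\,\sum_j\bigl(\sigma_jf_j^{1/5}\bigr)^{1/2}\bigl(\varphi_jf_j^{9/5}\bigr)^{1/2}
=O\left(n^{3/4}\Delta^{1/2}\min\left\{\Bigl(\frac H{\sqrt n}\Bigr)^{1/10},\Bigl(\frac{\sqrt n}H\Bigr)^{1/2}\right\}\right).$$
The last factor decays geometrically on both sides of $H=\sqrt n$. Summing over $H$, we obtain

**Theorem 6.** *There are $O(n^{3/4}\Delta^{1/2})$ deep excursions.*

## 5. Upper bound: shallow excursions

At the apex of a shallow excursion of $p$, the pivot is within distance $1/4$ of $p$. We will charge these excursions to the travel of the pivot. Assume $\Delta\le n^2$.

### 5.1. Few misclassified points

Put $k_0:=\lceil\Delta/n\rceil$. By Lemma 3 and averaging, there is an integer $k\in[k_0,2k_0)$ such that only $O(n)$ events have $N=k$. Call an excursion *light* if $N\le k$ somewhere on it.

By Lemma 3, $O(nk)$ light excursions begin at an event with $N\le k$. On any other light excursion, $N$ starts above $k$ and later drops. By Observation 2, this excursion contains an event with $N=k$, and its point is one of the $k$ points misclassified there. This accounts for $O(nk)$ further excursions. So there are $O(nk)=O(n+\Delta)$ light excursions.

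### 5.2. Many misclassified points

Call an excursion *listed* if it is neither deep nor light, and let $U$ be the number of unlisted excursions. Since $n=O(n^{3/4}\Delta^{1/2})$, Theorem 6 and Section 5.1 give
$$U=O(n^{3/4}\Delta^{1/2}+\Delta).$$

The apexes of listed excursions occur at distinct moments, since the pivot cannot be within $1/4$ of two input points at once. We may assume that there are at least two of them. They cut the period cyclically into *gaps*, one per listed excursion. A gap is a *change* if its two apexes belong to different points, and a *repeat* otherwise. Let $Z$ be the number of changes.

*Changes.* During a change the pivot travels more than $1/2$. A slide at an event with $N\le k$ contains no listed apex, so it lies in a single gap. By Lemma 3, only $O(nk)$ gaps meet such a slide. In all other gaps, the travel is counted by (3). As $n/k\le n^2/\Delta$, we get
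$$Z=O\bigl(n+\Delta\log(2n^2/\Delta)\bigr).$$

*Repeats.* Consider a repeat whose apexes belong to $p$. It contains two events of $p$, namely the end of one excursion and the start of another. Suppose that no other point has an event between these two. Then the gap contains an arc on which the line rotates about a fixed pivot different from $p$, and passes through $p$ at both ends. Such an arc has length at least $\pi$, so this happens in at most two gaps.

Charge every other repeat to an event inside it that belongs to a point $q\ne p$. No event is charged twice, and at most $2U$ charged events are endpoints of unlisted excursions.

Suppose that the charged event is the end of a listed excursion of $q$. Going back in time from the event, we meet the apex of $p$ that opens the gap before we meet the apex of this excursion of $q$. All this time $q$ stays in the same excursion. So the first listed apex after the apex of this excursion does not belong to $q$, and the apex of this excursion opens a change. Hence at most $Z$ charged events are ends of listed excursions. By symmetry, at most $Z$ are starts of listed excursions.

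There are therefore at most $2+2U+2Z$ repeats, and $X/2\le2+3U+3Z$. Thus we have proved

**Theorem 7.** *Every generic inseparable set of $n$ points in the plane with spread at most $\Delta\le n^2$ has*
$$X=O\bigl(n^{3/4}\Delta^{1/2}+\Delta\log(2n^2/\Delta)\bigr).$$

Substituting this into the bound of [1, Theorem 13] gives

**Corollary 8.** *For such sets, an optimal MinSum² classifier can be found in expected time*
$$O\bigl((n^{3/4}\Delta^{1/2}+\Delta\log(2n^2/\Delta))\,\alpha(n)\log n\bigr).$$
*For generic dense sets this is $O(n\,\alpha(n)\log n)$.*

## 6. Lower bound: round sets

Both constructions consist of a *core* of nearby points, together with distant points that push $h(\theta)$ back and forth across the core. We will exhibit a sequence of directions in which the classifiers through each core point have imbalances of alternating signs. By Observation 1 and continuity, each alternation yields an event of that point.

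These are finitely many strict inequalities, so they survive a small perturbation to a generic set. After the perturbation, different points have different events. To ensure inseparability, we put a red core point strictly inside a triangle of blue core points. The colors of the core play no other role.

Let $1024\sqrt n\le\Delta\le n^2$, and put
$$K:=\left\lfloor\frac{\Delta^{1/2}}{16\,n^{1/4}}\right\rfloor,\qquad m:=\left\lfloor\frac n{8K}\right\rfloor,\qquad\delta:=2\sqrt n .$$
Then $2\le K\le n/8$, $m\ge n/(16K)$, and $\Delta\ge256K^2\sqrt n$.

For $0\le j<4K$, let $\theta_j:=j\pi/(2K)$ and $s_j:=(\Delta/3)\,v(\theta_j)$. The *sites* $s_j$ are the vertices of a regular $4K$-gon. Place $m$ points within distance $\delta$ of each $s_j$, red for even $j$ and blue for odd $j$. The remaining points, at least $n/2$ of them, form the core and lie within distance $\delta$ of the origin.

Each group fits on a square grid of spacing $2$. Any two sites are at least $\Delta/(3K)>2\delta+2$ apart, and they are farther still from the origin. The diameter is at most $2\Delta/3+2\delta<\Delta$. So the spread is less than $\Delta$.

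First collapse each group to its site and the core to the origin. Antipodal sites have the same color. To $F(u(\theta),0)$, the pair $\pm s_j$ contributes $(m\Delta/3)\,|\sin(\theta-\theta_j)|$ if it is red, and the negative of this if it is blue. We use the identity
$$\sum_{j=0}^{K-1}\sin\frac{(2j+1)\pi}{2K}-\sum_{j=0}^{K-1}\sin\frac{j\pi}K=\csc\frac\pi{2K}-\cot\frac\pi{2K}=\tan\frac\pi{4K}.$$
It shows that the collapsed configuration satisfies
$$(-1)^{i+1}F(u(\theta_i),0)=\frac{m\Delta}3\tan\frac\pi{4K}\ge\frac{\pi n\Delta}{192K^2}\ge\frac{4\pi}3\,n^{3/2}.$$

Now return the points to their true positions, and translate the line so that it passes through any chosen core point. Each of the $n$ terms of $F$ changes by at most $2\delta$. So $F$ changes by at most $4n^{3/2}$ and keeps its sign. Every core point therefore has at least $4K$ events, and $X\ge2Kn$. Thus we have

**Theorem 9.** *For large $n$ and $1024\sqrt n\le\Delta\le n^2$, $X(n,\Delta)=\Omega(n^{3/4}\Delta^{1/2})$.*

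## 7. Lower bound: flat sets

Here we use non-vertical classifiers whose normals point upward. Up to a positive factor, the imbalance of such a line is the sum of the signed vertical distances of the misclassified points.

The map $(x,y)\mapsto(x,\varepsilon y)$ with $\varepsilon>0$ preserves the sign of this sum and the order of the slopes. We may therefore choose the ordinates freely and flatten the set at the end. The spread will be below $\Delta$ provided that the abscissae differ pairwise by at least $2$ and span less than $\Delta$.

Let $5n\le\Delta\le n^2$, and put $\ell:=\lfloor\sqrt\Delta/8\rfloor$ and $J:=\lfloor(n-\ell)/2\rfloor\ge n/4$. The core consists of the points $(2,0),(4,0),\dots,(2\ell,0)$. An arbitrarily small vertical perturbation puts its second point inside the triangle of its first, third, and fourth points, as required for inseparability.

The distant points will become misclassified in batches of alternating colors. Each batch is just large enough to reverse the imbalance. Define
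$$j_0:=0,\qquad g_i:=1+\lfloor j_{i-1}/\ell\rfloor,\qquad j_i:=j_{i-1}+g_i\qquad(i\ge1).$$
For $1\le j\le J$, put $x_j:=16\ell^2+2j$ and create two points:

- a red point $(-x_j,\,-\Delta^{2i-1})$, where $i$ is the least odd index with $j\le j_i$;
- a blue point $(x_j,\,\Delta^{2i-1})$, where $i$ is the least even index with $j\le j_i$.

In both cases we call $i$ the *stage* of the point. If $n-\ell$ is odd, we also add the red point with $j=J+1$. Every $x_j$ is at most $\Delta/4+n$, so the abscissae meet both requirements.

Let $T$ be the largest index with $j_T\le J$. Fix $1\le i\le T$ and a core point $(\xi,0)$. Consider the line $y=a(x-\xi)$ with $a:=\Delta^{2i}$, and measure vertical distances in units of $a$. A misclassified point $(x,y)$ then contributes $y/a-x+\xi$ to the imbalance. There are three cases.

- A point of stage greater than $i$ has $|y|/a\ge\Delta>|x-\xi|$. It is classified correctly and contributes nothing.
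- A point of stage at most $i$ has $|y|/a\le1$ and is misclassified. It contributes $x_j$ if red and $-x_j$ if blue, up to an error of at most $2\ell+1\le3\ell$.
- A core point contributes at most $2\ell$ in absolute value.

For odd $i$, the points of stage at most $i$ are the red points with $j\le j_i$ and the blue points with $j\le j_{i-1}$. For even $i$ the colors are exchanged. The terms $\pm x_j$ with $j\le j_{i-1}$ cancel. This leaves $g_i$ terms of sign $(-1)^{i+1}$, whose sum exceeds $16\ell^2g_i$ in absolute value.

Since $j_{i-1}<g_i\ell$, we have $j_i\le2g_i\ell$. The errors and the core therefore contribute at most
$$3\ell\,(2j_i+\ell)\le15\ell^2g_i$$
in absolute value. So the imbalance has sign $(-1)^{i+1}$, and every core point has at least $T-1$ events.

It remains to estimate $T$. The recurrence gives $j_i+\ell\le(1+1/\ell)(j_{i-1}+\ell)$, and so $j_i+\ell\le\ell e^{i/\ell}$. Hence
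$$T\ge\lfloor\ell\ln(1+J/\ell)\rfloor\ge\lfloor\ell\ln(2n/\sqrt\Delta)\rfloor .$$
As $X\ge\ell(T-1)$ and $\ell^2=\Theta(\Delta)$, we have shown

**Theorem 10.** *For large $n$ and $5n\le\Delta\le n^2$, $X(n,\Delta)=\Omega(\Delta\log(2n^2/\Delta))$.*

For $\Delta<5n$ the first term of (1) dominates the second, so Theorem 9 suffices there. For $\Delta\geq n^2$ we use Theorem 10 with spread bound $n^2$, together with Lemma 3. Combining these bounds with Theorem 7 gives

**Theorem 11.** *For large $n$, the maximum number of events over generic inseparable planar sets of $n$ points with spread at most $\Delta$ is*
$$X(n,\Delta)=\begin{cases}\Theta\bigl(n^{3/4}\Delta^{1/2}+\Delta\log(2n^2/\Delta)\bigr),&1024\sqrt n\le\Delta\le n^2,\\[2pt] \Theta(n^2),&\Delta\ge n^2.\end{cases}$$

## 8. Conclusions

For generic inputs, the curve of fixed-slope MinSum² classifiers meets $o(n^2)$ cells of the dual arrangement whenever the spread is $o(n^2)$. Once the spread reaches $n^2$, it can meet a constant fraction of them. In every regime of Table 1, the walk proposed in [1] is within a factor $O(\alpha(n)\log n)$ of the best worst-case time for any algorithm that traces the curve.

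The two terms of the bound come from different configurations, and the second construction uses points that are exponentially close to a line. It would be interesting to know whether that term disappears for integer points with coordinates at most $\Delta$. It also remains open how the corresponding surface in $\mathbb R^d$ depends on the spread, and in particular whether it meets only $O(n^{d-1})$ cells when the spread is $O(n^{1/d})$.
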